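# An Area Law for Optimal Control: Polylogarithmic Bandwidth and Sparse Coprime Factors on Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many signals the links of a prescribed network must carry for a distributed controller to match a centralized one. The plant is a discrete-time Linear Time-Invariant (LTI) system, possibly unstable, the cost is the squared $H_2$ norm, and a message may cross several links within one sampling period. Suppose that the network is planar, or excludes a fixed minor, and that the plant's coupling across every cut has rank at most $b$ per link. We prove that any stabilizing centralized LTI controller can be replaced by an internally stabilizing LTI controller on that network, with at most $1+\varepsilon$ times the cost and
$$O\big(b\,\varepsilon^{-1}\log(\kappa/\varepsilon)\log^7 n\big)$$
scalar signals per link. Here $n$ is the dimension of the problem, and $\kappa\ge n$ bounds the plant's gains and the gain, settling time and reciprocal cost of the centralized loop. Some plants require $\Omega(b\,\varepsilon^{-1}\log\kappa)$ signals from every such LTI controller. On lines, rings and square grids with an actuator at each node, the same performance is achieved by a controller whose stable left coprime factors have a radius obeying the same upper bound.

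## I. Introduction

The design of controllers for a prescribed network is well understood in special cases. The problem is convex under quadratic invariance [3]. In general one uses sufficient conditions, such as linear matrix inequalities [4], localized closed-loop responses [5] or sparse coprime factors [6]. These do not tell us in advance how much of the centralized performance will be lost.

The main source of such guarantees is spatial decay. Optimal gains of sparse plants decay with distance [7], [8], and truncation gives near-optimal controllers [9]–[11]. However, the radius guaranteed in [9] is polynomial in the gains and the settling time. For lightly damped plants or long transport delays it can cover the whole network.

Sabău, Oară, Warnick and Jadbabaie [1] proposed to look for sparsity in the left coprime factors of the controller, or in its Dynamical Structure Function (DSF) [2]. They observed that a dense transfer function can conceal a sparse network, and set the goal of designing controllers for a pre-specified topology on this basis. We show that such a network is available, at almost no loss of performance, for a large class of plants.

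### A. An Introductory Example

Consider a line of $p$ nodes and let $\zeta$ be the unit delay. A disturbance $w$ is measured at node 1, which has the only sensor, and travels one link per step. The regulated outputs are $\zeta^p(w+u_p)$ and $\zeta w$. The other inputs $u_i$ have no effect.

The optimal cost is $1$, attained by $u_p=-w$. Any controller whose transfer function has radius less than $p-1$ has cost $2$. The conditioning $\kappa$, defined in Section II, is $O(p)$, so truncation needs a radius of order $\kappa$. Yet
$$u_1=-y_1,\qquad u_{i+1}=u_i\quad(1\le i<p)$$
is an optimal DSF of radius one, with one signal per link.

### B. Motivation and Scope of Work

In general the optimal controller cannot be implemented so cheaply. Two subsystems coupled through a single signal may need many signals between their controllers, because different actuators need forecasts of the coupling over different horizons. We ask whether the communication across a cut can still be bounded in terms of the size of the cut, almost regardless of what lies on either side. By analogy with quantum spin chains [17], we call such a bound an *area law*.

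Exact low-rank or sparsely factored optimal controllers are known for homogeneous agents [12] and for transportation problems [13], [14]. Massei and Saluzzi [15] study low-rank off-diagonal approximations of continuous-time Riccati solutions with quasiseparable coefficients. Aspeel et al. [16] identify the number of messages with the rank of a finite-horizon controller and minimize it by convex heuristics. We know of no earlier bound, logarithmic in the conditioning, on the communication needed for near-optimal output feedback of general networked plants.

### C. Contribution

We work in discrete time with the $H_2$ cost, and allow a message to cross several links within a sampling period. Let the plant have coupling rank at most $b$ per link across every cut.

1. On every network excluding a fixed minor, $O(b\varepsilon^{-1}\log(\kappa/\varepsilon)\log^7n)$ signals per link give the centralized cost up to a factor $1+\varepsilon$ (Theorem IV.2). The plant need not be stable, spatially invariant or quadratically invariant.
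2. For LTI controllers, the factor $b\varepsilon^{-1}\log\kappa$ is necessary, already for two nodes (Theorem IV.4).
3. On lines, rings and square grids with an actuator at each node, the same upper bound holds for the radius of the coprime factors and the DSF of a near-optimal controller (Theorem IV.5). This DSF may have well-posed algebraic loops.

The dependence on the conditioning thus improves from polynomial to logarithmic. For well-conditioned plants, the truncation bounds of [9] remain better in $\varepsilon$ and $n$.

### D. Outline of the Paper

Section II defines the problem. Section III shows how to compress the solution of a model matching problem. Section IV contains the main results, and Section V concludes. Appendix A collects the known results that we use, and Appendix B contains the proofs.

## II. Plants and Controllers on a Network

We write transfer function matrices in the delay variable $\zeta$. The sets $RL_\infty$ and $RH_\infty$ consist of the real-rational matrices with no poles on $|\zeta|=1$ and in $|\zeta|\le1$, respectively. Integrals are averages over the unit circle, and $\|F\|_2^2=\int\operatorname{tr}F^*F$. The projection $P_+$ keeps the nonnegative powers of $\zeta$, and $P_-=I-P_+$. Rank means normal rank. The letter $c$ denotes absolute constants, which may change from line to line.

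Let $\mathcal G$ be a connected simple graph with node set $\mathcal V$ and $p\ge2$ nodes. For $S\subset\mathcal V$, let $\partial S$ be the set of links leaving $S$. If the rows and columns of $F$ are assigned to nodes, $F[S,S']$ denotes the corresponding submatrix. The *cut rank* is
$$\rho_S(F)=\operatorname{rank}F[S,S^c]+\operatorname{rank}F[S^c,S].$$
This is the rank of the commutator of $F$ with the coordinate projection onto $S$. Hence both $\rho_S(F+F')$ and $\rho_S(FF')$ are at most $\rho_S(F)+\rho_S(F')$.

The plant is
$$x(t+1)=Ax(t)+Bu(t)+d(t),\qquad y=Cx+v,\qquad \begin{bmatrix}d\\v\end{bmatrix}=B_ww,\qquad z=C_z\begin{bmatrix}x\\u\end{bmatrix}.\tag{1}$$
Every entry of $x,u,y,w,z$ is assigned to a node, and $d,v$ are assigned like $x,y$. Let $n$ bound both $p$ and the total number of entries of $x,u,y,w,z$. A stabilizing controller $K$ has a closed-loop response $\Phi^K$ from $(d,v)$ to $(x,u)$, and its cost is
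$$J(K)=\|C_z\Phi^KB_w\|_2^2 .$$

**Assumption II.1 (Coupling).** For some $b\ge1$, each of $A,B,C,B_w,C_z$ has cut rank at most $b|\partial S|$ for every $S\subset\mathcal V$.

This holds if the off-diagonal blocks vanish outside the links and have rank at most $b/2$ on them. The plant is not required to have the topology of $\mathcal G$.

**Assumption II.2 (Conditioning).** We are given a stabilizing LTI controller $K_0$, with response $\Phi^0=\sum_t\Phi^0_t\zeta^t$ and cost $J_0$, and a number $\kappa\ge n$. The five plant matrices have norm at most $\kappa$, and
$$\|\Phi^0_t\|\le\kappa(1-1/\kappa)^t,\qquad J_0\ge1/\kappa .$$

**Remark II.3.** Every stabilizing controller of nonzero cost has such a $\kappa$. For the LQG controller with $B_w=I$ and $C_z=I$, both Riccati solutions lie between $I$ and $J_0I$. Their Lyapunov inequalities then give a $\kappa$ polynomial in $n$, $J_0$ and the norms of $A,B,C$.

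**Definition II.4.** A *network controller of bandwidth $k$* consists of a finite-dimensional LTI system at each node. It reads the node's measurements and incoming messages, and produces the node's inputs and outgoing messages. Each link carries at most $k$ scalar messages in total, and there is no algebraic loop. The controller is *stabilizing* if the closed-loop state matrix, including the states of all nodes, is Schur stable.

## III. Model Matching Revisited

Throughout this section, $0<\varepsilon<1$ and $\gamma\ge\max(n,1/\varepsilon)$. All data lie in $RL_\infty$, and matrix inequalities hold on the unit circle. The unknown $X\in RH_\infty$ has size at most $n\times n$. Put
$$k_0=\varepsilon^{-1}\log^2n\,\log\gamma .$$
Replacing $\gamma$ by a fixed power changes $k_0$ only by a constant factor.

The obstacle is causality: $P_+$ can turn a matrix of rank one into a matrix of full rank. The first lemma shows that the result is still close to a stable matrix of low rank. It combines Sarason's factorization [18] with Maurey's sampling argument [19].

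**Lemma III.1.** Let $L^*L>0$, $RR^*>0$ and $\operatorname{rank}Y\le r$. Let $X$ minimize $\|Y+LXR\|_2$. For every integer $k\ge1$ there is a random $\tilde X\in RH_\infty$ of rank at most $k$ with $\mathbb E\tilde X=X$ and
$$\mathbb E\|L(\tilde X-X)R\|_2^2\le\frac{c\,r\log^2n}{k}\,\|Y\|_2^2 .$$

This error is relative to $\|Y\|_2$, which may be far larger than the optimal error. To obtain an error relative to the optimum, we switch the coupling on gradually. This is the source of the factor $\log\gamma$.

**Lemma III.2.** Let $\Pi$ take values in the orthogonal projections of rank at most $r$, and put $\Pi^\perp=I-\Pi$. Suppose that $L^*\Pi^\perp L\ge\gamma^{-1}L^*L>0$ and $RR^*>0$. With $E(X)=Y+LXR$, define
$$f_t(X)=\|\Pi^\perp E(X)\|_2^2+t\|\Pi E(X)\|_2^2,\qquad m_t=\min f_t,\qquad s_t=f_t-m_t .$$
For every $X_0$ there is an $X_1$ such that $\operatorname{rank}(X_1-X_0)\le crk_0$ and
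$$s_1(X_1)\le s_0(X_0)+\varepsilon\big(s_0(X_0)+m_1\big).$$

**Lemma III.3.** Suppose that $\|Y\|_2,\|L\|_\infty,\|R\|_\infty\le\gamma$, $L^*L\ge\gamma^{-2}I$ and $RR^*\ge\gamma^{-2}I$. Suppose also that, with conformal partitions,
$$R=\begin{bmatrix}R_{11}&R_{12}\\R_{21}&R_{22}\end{bmatrix},\qquad Y=[\,Y_1\ \ 0\,]+Y',$$
where $\operatorname{rank}R_{12}+\operatorname{rank}R_{21}\le r$ and $\operatorname{rank}Y'\le r$. Then some $X=[\,X_1\ \ X_2\,]$ satisfies $\operatorname{rank}X_2\le crk_0$ and
$$\|Y+LXR\|_2^2\le(1+\varepsilon)\min_{X'}\|Y+LX'R\|_2^2+\gamma^{-1}.$$

We next treat many cuts at once. Consider $E(X)=T_1+T_2XT_3$, with all rows and columns assigned to nodes. Call $(T_1,T_2,T_3)$ *$\gamma$-regular* if
$$\|T_1\|_2,\ \|T_2\|_\infty,\ \|T_3\|_\infty\le\gamma,\qquad T_2^*T_2\ge\gamma^{-2}I,\qquad T_3T_3^*\ge\gamma^{-2}I .$$
Put $r_S=\rho_S(T_1)+\rho_S(T_2)+\rho_S(T_3)$.

**Lemma III.4.** Let the triple be $\gamma$-regular, and let $\|E(X)\|_2\le e$ with $\gamma^{-1}\le e\le\gamma$. For every partition $\mathcal P$ of $\mathcal V$ there is an $X'$ such that $\|E(X')\|_2\le(1+\varepsilon)e$ and
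$$\operatorname{rank}X'[S,S^c]\le c\,r_Sk_0\qquad\text{for all }S\in\mathcal P .$$

A *hierarchy* is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_\ell$, each refining the next, from the singletons to $\{\mathcal V\}$. The following form is a causal version of the nested bases used for hierarchical matrices.

**Proposition III.5.** Let the triple be $\gamma$-regular, with $r_S\le\beta|\partial S|$ for all $S$ and some $\beta\ge1$. Let $\|E(\Psi^0)\|_2\le e$ with $\gamma^{-1}\le e\le\gamma$. Fix a hierarchy with $\ell\le\gamma$. Then there is a $\Psi\in RH_\infty$ with $\|E(\Psi)\|_2\le(1+\varepsilon)e$, of the form
$$\Psi=\Psi_0,\qquad\Psi_j=D_j+G_j\Psi_{j+1}H_j\quad(0\le j<\ell).\tag{2}$$
All factors lie in $RH_\infty$ and have size at most $n\times n$. The matrices $D_j,G_j,H_j$ are block diagonal with respect to $\mathcal P_j$. For $S\in\mathcal P_j$, block $S$ of $G_j$ has at most $k|\partial S|$ columns and block $S$ of $H_j$ has at most $k|\partial S|$ rows, where $k=\lceil c\beta\ell k_0\rceil$.

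The proofs are in Appendix B.

## IV. Main Results

### A. Getting from a Hierarchy to a Network

In (2), each cluster applies a dense matrix to a number of signals proportional to its boundary and those of its subclusters. We must spread this computation over the cluster without overloading a link. We give every input and every output a random tree, so that each input tree meets each output tree. The idea adapts the brambles of Grohe and Marx [22] and the crossing arguments of [20], [21].

**Proposition IV.1.** Suppose that $\mathcal G$ has no complete minor on $h$ vertices, and use the hierarchy of Proposition A.3. Then any $\Psi$ as in (2) can be realized on $\mathcal G$ by stable filters, without feedback loops, with bandwidth at most $c\,h^4k\log^4n$.

### B. The Area Law

**Theorem IV.2.** Let Assumptions II.1 and II.2 hold, and suppose that $\mathcal G$ has no complete minor on $h$ vertices. For every $0<\varepsilon<1$ there is a stabilizing network controller $K$ on $\mathcal G$ with
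$$J(K)\le(1+\varepsilon)J_0$$
and bandwidth at most
$$c\,h^4\,b\,\varepsilon^{-1}\log(\kappa/\varepsilon)\log^7n .\tag{3}$$
For two nodes, the bandwidth can be taken at most $c\,b\,\varepsilon^{-1}\log(\kappa/\varepsilon)\log^2n$.

**Remark IV.3.** All planar networks are covered by $h=5$, with no restriction on node degrees. If $b$ and $\varepsilon$ are fixed and $\kappa$ is polynomial in $n$, the bandwidth is polylogarithmic in $n$. Collecting all measurements at one node can require bandwidth of order $n$.

### C. A Lower Bound

**Theorem IV.4.** Let $b,q\ge1$ be integers and let $0<\varepsilon\le1/108$. There is a stable two-node plant satisfying Assumption II.1, with $n=O(bq^2/\varepsilon^2)$, such that:

- its optimal centralized controller satisfies Assumption II.2 with $\kappa=O(n\exp q)$;
- every stabilizing network controller of cost at most $(1+\varepsilon)J_0$ has bandwidth at least $bq/(54\varepsilon)$.

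For $q\ge\log(b/\varepsilon)$ we have $\log(\kappa/\varepsilon)=O(q)$. The lower bound is then $\Omega(b\varepsilon^{-1}\log(\kappa/\varepsilon))$, and it matches the two-node upper bound up to the factor $\log^2n$.

### D. Getting from a Network to Sparse Coprime Factors

A network controller uses auxiliary messages, whereas a DSF involves only $u$ and $y$. On lattices we can eliminate the messages, because a large tile has more actuators than boundary signals.

**Theorem IV.5.** Let Assumptions II.1 and II.2 hold, and let $0<\varepsilon<1$. Suppose that $\mathcal G$ is a line, a ring or a square grid, and that every node has a control input. Then there is a proper stabilizing controller $K=M^{-1}N$, with $M,N$ left coprime over $RH_\infty$, such that $J(K)\le(1+\varepsilon)J_0$ and
$$M[i,j]=0,\quad N[i,j]=0\qquad\text{if}\quad\operatorname{dist}(i,j)>c\,b\,\varepsilon^{-1}\log(\kappa/\varepsilon)\log^7n .$$
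If $D$ is the diagonal part of $M$, then $Q=I-D^{-1}M$ and $P=D^{-1}N$ form a proper DSF $u=Qu+Py$ with the same radius.

**Remark IV.6.** This is a DSF in the sense of [1, Definition III.1]. The matrix $Q$ may have direct feedthrough, so the DSF may contain well-posed algebraic loops. We do not bound the gains of $M$ and $N$. By the example in Section I-A, no such radius bound holds for $K$ itself.

## V. Conclusions

On networks excluding a fixed minor, the communication needed for near-optimal $H_2$ control is governed by the rank of the plant's coupling, up to logarithms of the dimension and conditioning. On lines, rings and grids with an actuator at each node, this supports the proposal of [1]: sparse coprime factors achieve nearly the centralized cost even when sparse transfer functions cannot.

We have not optimized the constants or the power of $\log n$. The $H_\infty$ cost, continuous time and general graphs, including three-dimensional grids, remain open.

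## Appendix A

A square matrix is *unimodular* if it and its inverse lie in $RH_\infty$. A matrix $G\in RH_\infty$ is *inner* if $G^*G=I$ on the circle.

**Proposition A.1** (see [25]).

1. If $\Omega\in RL_\infty$ is positive definite on the circle, then $\Omega=H^*H$ with $H$ unimodular.
2. If $F\in RH_\infty$ has rank $r$, then $F=GF'$ with $F'\in RH_\infty$ and $G$ inner with $r$ columns.
3. If $F\in RH_\infty$ has full column rank throughout $|\zeta|\le1$, then $UF=[I;\,0]$ for some unimodular $U$.

Write $|\cdot|_{1}$ for the nuclear norm of a matrix and $|\cdot|_F$ for its Frobenius norm.

**Proposition A.2.** If $F\in RL_\infty$ has size at most $n\times n$, then
$$\int|P_+F|_1^2\le c\log^2n\int|F|_1^2 .$$

This is a standard consequence of two results. First, on $L^q(S_q)$, where $S_q$ is the Schatten class and $q\ge2$, the norm of $P_+$ is at most $cq$ [26, Section 8]. Second, the Banach-valued Calderón–Zygmund theorem transfers this bound to $L^2(S_q)$ with a constant independent of $q\ge4$ [27, Theorem 5.6.1]; its proof applies equally on the circle. For $q=4+\log n$, the $S_q$ norm and the operator norm agree up to an absolute factor. Duality then gives the proposition.

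**Proposition A.3** (Räcke [23], in the form stated in [24, Section 2.1]). Every connected graph on $p$ nodes has a hierarchy with $\ell=O(\log p)$ and the following property.

Let $S\in\mathcal P_j$ with $j\ge1$. For $i\in S$, let $\omega(i)$ count the links at $i$ that leave the part of $\mathcal P_{j-1}$ containing $i$. Put $W=\sum_{i\in S}\omega(i)$. Then the demands $\omega(i)\omega(i')/W$, for all ordered pairs $i,i'\in S$, can be routed simultaneously as fractional flows inside $S$, with load at most $\chi=O(\log^2p)$ on every link.

## Appendix B

### Proof of Lemma III.1

By spectral factorization, $L=UL_o$ and $R=R_oV$, where $L_o,R_o$ are unimodular, $U^*U=I$ and $VV^*=I$. The minimizer satisfies
$$F:=L_oXR_o=-P_+(U^*YV^*).$$
Pointwise, $|U^*YV^*|_1\le\sqrt r\,|Y|_F$. Proposition A.2 therefore gives
$$\int|F|_1^2\le cr\log^2n\,\|Y\|_2^2 .\tag{4}$$

We may assume $F\ne0$. Given $\tau>0$, add $2\tau I$ to a sufficiently accurate Fejér mean of $(F^*F)^{1/2}$. This gives $\Omega\in RL_\infty$ with
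$$(F^*F)^{1/2}+\tau I\le\Omega\le(F^*F)^{1/2}+3\tau I .$$
Write $\Omega=H^*H$ with $H$ unimodular, and put $G=FH^{-1}\in RH_\infty$. Then
$$|H|_F^2\le|F|_1+3n\tau,\qquad|G|_F^2=\operatorname{tr}F\Omega^{-1}F^*\le|F|_1 .$$

Let $g_1,\dots,g_k$ be independent real standard Gaussian vectors, and set
$$\tilde F=\frac1k\sum_iGg_ig_i^TH .$$
This matrix is stable, has rank at most $k$, and has mean $F$. By Cauchy–Schwarz and the Gaussian fourth moment bound, $\mathbb E|Gg_ig_i^TH|_F^2\le3|G|_F^2|H|_F^2$. For small $\tau$ it follows that
$$\mathbb E\|\tilde F-F\|_2^2\le\frac4k\int|F|_1^2 .$$
Take $\tilde X=L_o^{-1}\tilde FR_o^{-1}$ and use (4). ∎

### Proof of Lemma III.2

Let $X_t^\star$ minimize $f_t$, and define the inner product
$$\langle U,V\rangle_t=\langle\Pi^\perp LUR,\,LVR\rangle+t\langle\Pi LUR,\,LVR\rangle .$$
Then $s_t(X)=\|X-X_t^\star\|_t^2$, where in this proof $\|\cdot\|_t$ denotes the associated norm for $0\le t\le1$. Also, $m_t$ is nondecreasing in $t$. Put $\sigma=s_0(X_0)+m_1$.

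**I) Initialization.** Both $f_0(X_0)$ and $f_1(X_1^\star)$ are at most $\sigma$. Hence
$$\|L(X_0-X_1^\star)R\|_2^2\le\gamma\,\|\Pi^\perp(E(X_0)-E(X_1^\star))\|_2^2\le4\gamma\sigma ,$$
and so $\|E(X_0)\|_2^2\le9\gamma\sigma$. Let $t_0$ be the largest power of $1/2$ not exceeding $\varepsilon/(18\gamma)$. Then
$$s_{t_0}(X_0)\le s_0(X_0)+\varepsilon\sigma/2 .\tag{5}$$

**II) Doubling the weight.** Fix $t\le1/2$ and any $X$. Put $U=X-X_t^\star$, and let $D\in RH_\infty$ minimize
$$\big\|\sqrt{t/2}\,\Pi E(X)+(\Pi^\perp+\sqrt{2t}\,\Pi)LDR\big\|_2 .\tag{6}$$
Its normal equation is $\langle D,V\rangle_{2t}=-t\langle\Pi E(X),LVR\rangle$ for all $V\in RH_\infty$. Comparing the derivatives of $f_{2t}$ and $f_t$ at $X$ gives
$$\langle X-X_{2t}^\star,V\rangle_{2t}=\langle U,V\rangle_t+t\langle\Pi E(X),LVR\rangle .$$
Thus $U'=X+D-X_{2t}^\star$ satisfies $\langle U',V\rangle_{2t}=\langle U,V\rangle_t$ for all $V$. Completing the square separately in the ranges of $\Pi^\perp$ and $\Pi$, we get
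$$s_{2t}(X+D)=2\langle U,U'\rangle_t-\|U'\|_{2t}^2\le s_t(X)-\frac t2\|\Pi LUR\|_2^2 .\tag{7}$$

The constant term in (6) has rank at most $r$. Lemma III.1 provides a random $\tilde D$ of mean $D$ and rank at most $cr\varepsilon^{-1}\log^2n$ with
$$\mathbb E\|\tilde D-D\|_{2t}^2\le\frac{\varepsilon t}8\|\Pi E(X)\|_2^2\le\frac{\varepsilon t}4\|\Pi LUR\|_2^2+\frac{\varepsilon t}4\|\Pi E(X_t^\star)\|_2^2 .$$
The first term on the right is absorbed by (7). For the second, use
$$m_{t/2}\le f_{t/2}(X_t^\star)=m_t-\frac t2\|\Pi E(X_t^\star)\|_2^2 .$$
Since $\tilde D$ has mean $D$, some outcome satisfies
$$s_{2t}(X+\tilde D)\le s_t(X)+\frac\varepsilon2(m_t-m_{t/2}).\tag{8}$$

**III) Summation.** Apply (8) for $t=t_0,2t_0,\dots,1/2$, starting from $X_0$. There are $O(\log\gamma)$ steps, so the ranks add up to at most $crk_0$. The last terms in (8) telescope to at most $\varepsilon m_1/2$. Together with (5), this proves the lemma. ∎

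### Proof of Lemma III.3

Let $m$ be the minimum in the statement. The minimizer $X^\star$ satisfies $\|LX^\star R\|_2\le\|Y\|_2$, so $\|X^\star\|_2\le\gamma^3$. Put $\delta=\gamma^{-6}$ and
$$\hat L=\begin{bmatrix}L\\\delta I\end{bmatrix},\qquad\hat R=[\,R\ \ \delta I\,],\qquad\hat Y=\begin{bmatrix}Y&0\\0&0\end{bmatrix}.$$
The enlarged problem has minimum $\hat m\le m+3\delta^2\gamma^8\le m+(2\gamma)^{-1}$.

Let $\Pi_l$ project onto the column space of $Y'$. Let $\Pi_r$ be block diagonal, projecting onto the row space of $R_{21}$ in the first group of columns and onto that of $R_{12}$ in the second. Extend both by zero on the added coordinates. These projections are rational and bounded on the circle, so they lie in $RL_\infty$. Each has rank at most $r$. The added identity blocks give
$$\hat L^*\Pi_l^\perp\hat L\ge\gamma^{-15}\hat L^*\hat L,\qquad\hat R\,\Pi_r^\perp\hat R^*\ge\gamma^{-15}\hat R\hat R^* .$$

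The expression $\|\Pi_l^\perp(\hat Y+\hat LX\hat R)\Pi_r^\perp\|_2^2$ splits into a function of $X_1$ and a homogeneous quadratic function of $X_2$. It therefore has a minimizer with $X_2=0$.

Start from that minimizer. Apply Lemma III.2 to $(\hat Y\Pi_r^\perp,\hat L,\hat R\Pi_r^\perp)$ and $\Pi_l$, with tolerance $\varepsilon/3$. The suboptimality for $\|(\hat Y+\hat LX\hat R)\Pi_r^\perp\|_2^2$ is then at most $\varepsilon\hat m/3$. Next apply the transposed lemma to $(\hat Y,\hat L,\hat R)$ and $\Pi_r$, with the same tolerance. The final suboptimality is at most $\varepsilon\hat m$.

The two corrections have total rank at most $crk_0$. The enlarged cost dominates the original one, which proves the claim. ∎

### Proof of Lemma III.4

Regularity gives $\|X\|_2\le2\gamma^3$. Write $X_S$ and $E_S$ for the block rows of $X$ and $E(X)$. With $\nu=3\sqrt n/\varepsilon$, define
$$g_S(Z)=\|E_S+T_2[S,S](Z-X_S)T_3\|_2^2+\nu^2\|T_2[S^c,S](Z-X_S)T_3\|_2^2 .$$
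The second term penalizes any change visible outside $S$. We have $g_S(X_S)=\|E_S\|_2^2$ and $g_S(Z)=\|Y+LZT_3\|_2^2$, where
$$L=\begin{bmatrix}T_2[S,S]\\\nu T_2[S^c,S]\end{bmatrix},\qquad Y=\begin{bmatrix}T_1[S,\mathcal V]+T_2[S,S^c]X_{S^c}T_3\\-\nu T_2[S^c,S]X_ST_3\end{bmatrix}.$$

Up to a matrix of rank at most $r_S$, the matrix $Y$ is supported on the columns in $S$. Thus Lemma III.3 applies with $r=r_S$, tolerance $\varepsilon/2$ and a fixed power $\gamma^c$ in place of $\gamma$. It gives block rows $X_S'$ with the required off-diagonal ranks. Taking this power large enough,
$$\sum_Sg_S(X_S')\le(1+\varepsilon/2)e^2+n\gamma^{-c}\le(1+\varepsilon)e^2 .$$

Now replace all block rows at once. Then $E(X')$ is the matrix with block rows $E_S+T_2[S,S](X_S'-X_S)T_3$, plus the matrices $T_2[S^c,S](X_S'-X_S)T_3$ padded with zero rows. There are at most $n$ of the latter. By the triangle and Cauchy–Schwarz inequalities,
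$$\|E(X')\|_2\le\sqrt{1+\varepsilon}\,(1+\sqrt n/\nu)\,e\le(1+\varepsilon)e .\qquad∎$$

### Proof of Proposition III.5

We process $j=0,\dots,\ell-1$ while maintaining a representation $\Psi=D+GXH$ with these properties:

- $D,G,H$ are block diagonal for the current partition;
- $G$ and $H^T$ are inner;
- $\|D\|_2\le3\gamma^3$.

Initially $D=0$, $G$ and $H$ are identities, and $X=\Psi^0$.

As a function of $X$, the error corresponds to the triple
$$(T_1+T_2DT_3,\ T_2G,\ HT_3).$$
This triple is $\gamma^c$-regular, with an exponent independent of $j$. For $S\in\mathcal P_j$, the matrices $D,G,H$ have cut rank zero. The cut ranks of the triple therefore sum to at most $2\beta|\partial S|$.

Apply Lemma III.4 with tolerance $\varepsilon/(4\ell)$. By Proposition A.1, the result can be written
$$X'=D'+G'X'' .$$
Here $D'$ is the block-diagonal part of $X'$, and $X''$ has zero diagonal blocks. The matrix $G'$ is block diagonal and inner, with at most $k|\partial S|$ columns in block $S$. Assign these new columns to any node of $S$. Replace $(D,G,X)$ by $(D+GD'H,\,GG',\,X'')$.

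The new $D$ is the block-diagonal part of the new $\Psi$. As long as the error is at most $2e$, we get
$$\|D\|_2\le\|\Psi\|_2\le\gamma^2(\gamma+2e)\le3\gamma^3 ,$$
so the three properties are preserved.

Perform the transposed step for the same partition. It replaces $X''$ by $D''+X'''H'$. Set $D_j=D'+G'D''$, $G_j=G'$ and $H_j=H'$, and pass to $\mathcal P_{j+1}$ with $X=X'''$. At the end, $\Psi_\ell$ is the remaining $X$.

Throughout the $2\ell$ steps, the error is at most $(1+\varepsilon/(4\ell))^{2\ell}e\le(1+\varepsilon)e$. Dimensions never increase, because an inner matrix has no more columns than rows. ∎

### Proof of Proposition IV.1

If $a_0$ is the input of $\Psi$, its output $o_0$ is computed by
$$a_{j+1}=H_ja_j,\qquad o_\ell=\Psi_\ell a_\ell,\qquad o_j=D_ja_j+G_jo_{j+1}.\tag{9}$$
Place the entries of $a_{j+1}$ and $o_{j+1}$ belonging to $S\in\mathcal P_j$ at the inner endpoints of $\partial S$, with at most $k$ of each kind per link.

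The computations for singleton clusters are local. Fix any other cluster $S\in\mathcal P_j$. Its share of (9) involves at most $4n$ scalar signals, of which at most $4k\omega(i)$ are located at node $i$.

Put $\pi=\omega/W$. Decompose the flows of Proposition A.3 into random paths $P(i,i')$. Let $P$ denote such a path with endpoints drawn independently from $\pi$. Any given link lies on $P$ with probability at most $\chi/W$.

**I) Two independent copies of $P$ share a node with probability at least $1/(2h^4)$.**

Suppose not. Replace each edge of the complete graph on $h$ vertices by a path of three edges. Map the vertices of the resulting graph independently according to $\pi$, and map its edges to independent random paths between the images.

Two edges without a common endpoint give independent copies of $P$, and there are fewer than $2h^4$ such pairs. Hence, for some outcome, the paths in every such pair are disjoint.

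For each original vertex, take the union of the paths of its incident edges. These $h$ unions are connected and pairwise disjoint. The path of each middle edge joins two of them, and avoids the other unions and all other middle paths. This gives a complete minor on $h$ vertices, a contradiction.

**II) Choice of trees.** Let $m=\lceil2h^4\ln(32n^2)\rceil$. For each signal, located at $i_0$, independently draw $i_1,\dots,i_{2m}$ from $\pi$ and concatenate random paths
$$P(i_0,i_1),\ P(i_1,i_2),\ \dots,\ P(i_{2m-1},i_{2m}).$$
The even-numbered segments are independent copies of $P$. By part I, two such walks are disjoint with probability at most $1/(32n^2)$. There are at most $8n^2$ pairs, so all walks meet pairwise with probability at least $3/4$.

Fix a link and a segment number. The expected number of signals whose segment uses that link is at most $4k\chi$. For the first segment this follows from the bound $4k\omega(i)$ and the flow constraint. For the others it follows from the bounds $4kW$ and $\chi/W$.

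Thus the expected number of walks using a link is at most $8km\chi$. The walks are independent, and we may take $\chi\ge1$. Chernoff's inequality and a union bound show that, with probability at least $3/4$, no link is used by more than $48km\chi$ walks. Fix an outcome with both properties, and take a spanning tree of each walk.

**III) Implementation.** Copy each input of the cluster along its tree. Place each nonzero scalar filter at a node common to the trees of its input and its output, using a minimal realization. Sum each output along its tree toward its assigned location.

Each signal uses one message on each link of its tree. The order $a_0,\dots,a_\ell,o_\ell,\dots,o_0$ shows that there is no feedback loop. Every link lies in at most $\ell$ clusters, so the bandwidth is $O(\ell km\chi)=O(h^4k\log^4n)$. ∎

### Proof of Theorem IV.2

We use the system level description of closed loops [5] and impose its constraints by a penalty. Put $\theta=\kappa/\varepsilon$. We will choose $\tau$, $\delta$ and $\mu$, in this order, as fixed powers of $\theta$.

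**I) Reduction to model matching.** Let $\Lambda=\operatorname{diag}(\zeta I,I)$, where the first block has the size of $x$ and the second has the size required by the context. Put
$$Z_l=[\,I-\zeta A\ \ -B\,],\qquad Z_r=\begin{bmatrix}I-\zeta A\\-C\end{bmatrix}.$$
For a stable $\Psi$, define
$$\Phi=\operatorname{diag}(\zeta I,0)+\Lambda\Psi\Lambda,\qquad\Delta_l=Z_l\Psi-[\,A\ \ 0\,],\qquad\Delta_r=\Psi Z_r-\begin{bmatrix}A\\0\end{bmatrix}.$$

By causality, $\Phi^0$ arises in this way from a stable $\Psi^0$. Every closed-loop response satisfies
$$[\,\zeta^{-1}I-A\ \ -B\,]\,\Phi^0=[\,I\ \ 0\,],\qquad\Phi^0\begin{bmatrix}\zeta^{-1}I-A\\-C\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}.$$
Substitution shows that these identities say $\Delta_l=0$ and $\Delta_r=0$ for $\Psi^0$.

Let $\|\cdot\|_{2,\tau}$ be the 2-norm on the circle $|\zeta|=1+\tau$. For functions analytic on the corresponding closed disc, Cauchy–Schwarz gives
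$$\|F\|_2\le\|F\|_{2,\tau},\qquad\|F\|_\infty\le\sqrt{2/\tau}\,\|F\|_{2,\tau}.\tag{10}$$
For $\tau\le1/(2\kappa)$, Assumption II.2 implies
$$\|\Psi^0\|_{2,\tau}\le\theta^c,\qquad\|C_z\Phi^0B_w\|_{2,\tau}^2\le J_0+\tau\theta^c .$$
The second bound uses $(1+\tau)^{2t}-1\le2t\tau(1+\tau)^{2t}$. Since $J_0\ge1/\kappa$, we can fix $\tau$ so that it is at most $(1+\varepsilon/10)J_0$.

Define
$$T_2=\begin{bmatrix}C_z\Lambda\\\delta I\\\mu Z_l\end{bmatrix},\qquad T_3=[\,\Lambda B_w\ \ \delta I\ \ \mu Z_r\,],$$
and define $T_1$ by the identity
$$E(\Psi)=T_1+T_2\Psi T_3=\begin{bmatrix}C_z\Phi B_w&\delta C_z\Lambda\Psi&\mu C_z\Lambda\Delta_r\\\delta\Psi\Lambda B_w&\delta^2\Psi&\delta\mu\Delta_r\\\mu\Delta_l\Lambda B_w&\delta\mu\Delta_l&\mu^2\Delta_lZ_r\end{bmatrix}.\tag{11}$$
The matrix $T_1$ does not depend on $\Psi$. The blocks of $T_1,T_2,T_3$ are formed from the plant matrices by a bounded number of sums and products with each other and with local matrices. Hence $r_S\le cb|\partial S|$.

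At $\Psi^0$, every block of (11) containing $\mu$ vanishes. We can therefore fix $\delta$, independently of $\mu$, so that $\|E(\Psi^0)\|_{2,\tau}^2\le(1+\varepsilon/5)J_0$.

**II) Compression.** Rescale the circle of radius $1+\tau$ to the unit circle. For any fixed power $\mu$ of $\theta$, the triple is $\gamma$-regular with $\gamma$ another fixed power of $\theta$. Apply Proposition III.5 with the hierarchy of Proposition A.3 and tolerance $\varepsilon/10$, then undo the rescaling.

We obtain a stable $\Psi$ of the form (2), with
$$k\le cb\,\varepsilon^{-1}\log\theta\,\log^3n,\qquad\|E(\Psi)\|_{2,\tau}\le(1+\varepsilon/4)\sqrt{J_0}.$$
Now read off the blocks $(1,1)$, $(2,2)$, $(2,3)$ and $(3,2)$ of (11). Using (10) and $J_0\le\theta^c$, we get
$$\|C_z\Phi B_w\|_2\le(1+\varepsilon/4)\sqrt{J_0},\qquad\|\Phi\|_\infty\le\Gamma,\qquad\|\Delta_l\|_\infty,\|\Delta_r\|_\infty\le\eta:=\Gamma/\mu .\tag{12}$$
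Here $\Gamma\ge1$ is a fixed power of $\theta$ that does not depend on $\mu$.

**III) The controller.** Realize $\Psi$ by Proposition IV.1 and set
$$\begin{bmatrix}\xi\\u\end{bmatrix}=\Psi\begin{bmatrix}-\zeta\xi\\y\end{bmatrix}.\tag{13}$$
Each entry of $\xi$ is fed back through a delay at its own node. Thus (13) is a network controller with bandwidth at most (3). For two nodes, take $\ell=1$ and place $\Psi_1$ at either node. The bandwidth is then at most $2k$, which gives the stated bound.

**IV) Stability and cost.** Fix $|\zeta|\le1$, and consider any solution of (13) together with
$$(I-\zeta A)x=\zeta(Bu+d),\qquad y=Cx+v .$$
Put $e_l=\Delta_l[-\zeta\xi;\,y]$ and $e_r=\Delta_rx$. Multiplying (13) by $Z_l$ gives $\xi=Bu+e_l$. Consequently,
$$\begin{bmatrix}-\zeta\xi\\y\end{bmatrix}=-Z_rx+\Lambda\begin{bmatrix}d-e_l\\v\end{bmatrix},\qquad x=\zeta(Ax+\xi)+\zeta(d-e_l).$$
Substituting the first identity in (13) and using the second yields
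$$\begin{bmatrix}x\\u\end{bmatrix}=\Phi\begin{bmatrix}d-e_l\\v\end{bmatrix}-\Lambda e_r .\tag{14}$$

Let $s=|(x,u)|$ and $a=|(d,v)|$, and choose $\mu$ so that $10\eta\kappa\Gamma\le1$. Then
$$|e_r|\le\eta s,\qquad|e_l|\le\eta(2\kappa s+|e_l|+a),$$
so $|e_l|\le2\eta(2\kappa s+a)$. By (14),
$$\big|[x;u]-\Phi[d;v]\big|\le5\eta\kappa\Gamma(s+a).$$
It follows that $s\le(2\Gamma+1)a$, and hence
$$\big|[x;u]-\Phi[d;v]\big|\le20\eta\kappa\Gamma^2a .\tag{15}$$

Suppose that the closed loop has an eigenvalue $\lambda$ with $|\lambda|\ge1$. Its eigenvector gives a solution with $\zeta=1/\lambda$ and $a=0$. The estimates force $x,u,\xi$ to vanish. The realization of $\Psi$ is Schur stable and now has zero input, so its state vanishes too. This is a contradiction, and the controller is stabilizing.

Finally, (15) gives $\|\Phi^K-\Phi\|_\infty\le20\eta\kappa\Gamma^2$. Choose $\mu$ large enough that also
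$$20\sqrt n\,\eta\kappa^3\Gamma^2\le\varepsilon\sqrt{J_0}/12 .$$
By (12), $\sqrt{J(K)}\le(1+\varepsilon/3)\sqrt{J_0}$, and therefore $J(K)\le(1+\varepsilon)J_0$. ∎

### Proof of Theorem IV.4

Put $s=\lceil1/\varepsilon\rceil$, $m=qs$ and $a=1+1/s$. We first describe the plant for $b=1$.

Node 1 measures $y=w=(w_0,\dots,w_{m-1})$. Using delay lines, it forms
$$\sigma=\sum_{i=0}^{m-1}a^i\zeta^{i+1}w_i .$$
This signal enters a delay line at node 2 and is the only coupling. Node 2 has no sensors. It has $m$ inputs, each with its own delay line, and regulated outputs
$$z_j=a^{j-m}\zeta^{j+1}\sigma+\zeta^{m+2}u_j\qquad(0\le j<m).$$
Thus $z=\zeta^{m+2}(Y+K)w$, where $Y_{ji}=(a\zeta)^{j+i-m}$ has rank one.

For general $b$, take the direct sum of $b$ copies. Then $n=O(bm^2)$ and $\operatorname{rank}Y=b$. The optimal controller is $K_0=-P_+Y$, and
$$1\le J_0=\|P_-Y\|_2^2\le\frac{bm}{a^2-1}\le\frac{bm^2}{2q}.$$
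The response $\Phi^0$ is a polynomial of degree $O(m)$ whose coefficients have entries bounded by $a^m\le\exp q$. The plant matrices obey the same entry bound. This gives $\kappa=O(n\exp q)$.

Let $\Sigma$ be the $m\times m$ lower shift. For one copy, multiplying $P_-Y$ by diagonal unitary matrices and reversing its rows gives $(aI-\Sigma)^{-1}$. The $i$th smallest singular value of $I-\Sigma$ is
$$2\sin\frac{(2i-1)\pi}{4m+2}\le\frac{\pi i}m .$$
Since $a-1=q/m$, the $i$th largest singular value of this copy of $P_-Y$ is at least $m/(q+\pi i)$ everywhere on the circle.

A stabilizing controller of bandwidth $k$ has a stable transfer function of rank at most $k$. Hence $\operatorname{rank}(Y+K)\le k+b$. Put $k'=\max(\lceil k/b\rceil+1,\,q)$. If $2k'\le m$, the Eckart–Young theorem gives
$$J(K)-J_0=\|(Y+K)-P_-Y\|_2^2\ge b\sum_{i=k'+1}^{2k'}\frac{m^2}{(q+\pi i)^2}\ge\frac{bm^2}{54k'} .$$
So $J(K)\le(1+\varepsilon)J_0$ forces $k'\ge q/(27\varepsilon)$. The same inequality holds if $2k'>m$.

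Since $q/(27\varepsilon)\ge4q$, we conclude that $k/b\ge q/(27\varepsilon)-2\ge q/(54\varepsilon)$. ∎

### Proof of Theorem IV.5

Apply Theorem IV.2 with $h=5$ and tolerance $\varepsilon/2$. Let $k\ge1$ bound the resulting bandwidth.

Partition a line or ring into intervals of between $2k+1$ and $4k+1$ nodes. Partition a grid into rectangles with sides between $4k+1$ and $8k+1$. If the graph is too small for this, use a single tile. Every tile $S$ has diameter $O(k)$ and has $m_S>k|\partial S|$ control inputs.

Let $i_S$ and $o_S$ be the messages entering and leaving $S$. A left coprime factorization of the tile's transfer function gives $m_S+\dim o_S$ equations
$$F_S\begin{bmatrix}u_S\\y_S\end{bmatrix}+H_S\begin{bmatrix}i_S\\o_S\end{bmatrix}=0\tag{16}$$
with coefficients in $RH_\infty$. Add the plant equations, and the link equations identifying each incoming message with the corresponding outgoing one. Internal stability implies that this square system has a unimodular coefficient matrix [25]. Sufficiently small perturbations in $RH_\infty$ preserve unimodularity and change the cost arbitrarily little.

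Since $m_S>\dim i_S$, the matrix $H_S$ has more rows than columns. The rank-deficient complex matrices of this size form a variety of codimension at least two. As $\zeta$ has complex dimension one, the constant matrices $H'$ for which $H_S(\zeta)+H'$ loses rank at some $\zeta$ lie in a proper algebraic subset. That subset contains no open set of real matrices. After an arbitrarily small real perturbation, we may therefore assume that $H_S$ has full column rank throughout $|\zeta|\le1$.

By Proposition A.1, unimodular row operations turn (16) into two groups of equations:

- a stable expression for $(i_S,o_S)$ in terms of $(u_S,y_S)$;
- $m_S-\dim i_S$ equations involving only $(u_S,y_S)$.

Substitute the first group into the link equations for $i_S$. This gives $\dim i_S$ further equations, involving only $u$ and $y$ in $S$ and the adjacent tiles. Assign the resulting $m_S$ equations to the inputs of $S$, and collect them over all tiles as $Mu=Ny$. Both $M$ and $N$ have radius $O(k)$.

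The elimination used identity pivots. Therefore
$$\begin{bmatrix}I-\zeta A&0&-\zeta B\\-C&I&0\\0&-N&M\end{bmatrix}$$
is unimodular, and the closed-loop response is that of the perturbed system. At $\zeta=0$ the determinant equals $\det M(0)$, so $K=M^{-1}N$ is proper. Unimodularity also shows that $M,N$ are left coprime and that $K$ is stabilizing.

Finally, add a small multiple of the identity to $M$ so that all diagonal entries of $M(0)$ are nonzero. Then $Q$ and $P$ are proper. If all perturbations are small enough, the cost is at most $(1+\varepsilon)J_0$. ∎
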